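# A Sharp Trade-Off between the Number of Trajectories and the Signal Amplitude in Identification of Markov Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unstable linear systems are usually identified from multiple trajectories, since restarts are meant to keep the signals bounded. We determine how many trajectories this takes. Consider a partially observed system of arbitrary order with $n_u$ inputs and $n_y$ outputs, whose coprime factors have norm at most $L$, where $L$ is at least polynomial in the problem size. We identify its first $T$ Markov parameters in the gap metric from $N$ trajectories, without a stabilizing controller, while keeping all signals below $L^\kappa$ with $\kappa=O(1+n_u\log T/N)$. The customary open-loop experiment has $\kappa$ of order $T$ for every $N$. We then prove lower bounds for all adaptive and randomized experiments. For a single input and $\log L\le\sqrt T$, our exponent has the optimal order for every $N$. For $n_y\ge n_u$, it has the optimal order when $N\ge\log T$ and is always within a logarithmic factor of optimal. In that case $\Theta(n_u\log T)$ trajectories are necessary and sufficient for identification with polynomially bounded signals.

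**Keywords:** Non-asymptotic identification, Markov parameters, unstable systems, experiment design, lower bounds.

## 1. Introduction

Many identification methods for partially observed linear systems begin with a least-squares estimate of the Markov parameters. Finite-sample error bounds for this step are available from a single trajectory when the system is stable (Oymak and Ozay, 2019) or marginally stable (Simchowitz et al., 2019). They are also available when a stabilizing controller is already in the loop (Al-Tawaha et al., 2026).

For an unstable system without such a controller, the standard remedy is to restart the experiment (Sun et al., 2020; Zheng and Li, 2021; Zhang et al., 2025). He, Rojas and Hjalmarsson (2024) analyze weighted least-squares in this setting. They estimate $T$ Markov parameters from a number of trajectories of order $n_uT$, observe that this number is redundant, and leave the optimal method open. All these experiments run in open loop, so the output still grows exponentially within each trajectory.

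The size of the signals has mainly been studied for a single trajectory with measured state. Chen and Hazan (2021) give upper and lower bounds that are exponential in the state dimension. Hu et al. (2022) and Zhang et al. (2024) replace this dimension by the number of unstable modes under spectral assumptions. Discount annealing (Lamperski, 2020; Perdomo et al., 2021) avoids an initial controller by using restarts freely. This leaves a basic question: how much amplitude does a restart save, and how many restarts are really needed?

In this paper we show that the smallest achievable amplitude is $L^{\kappa^*}$, where $L$ measures how well the system could be controlled if it were known. With $d=\min(n_u,n_y)$,

$$
\begin{aligned}
\kappa^*&=O\big(1+n_u\log T/N\big) &&\text{(Theorem 2)},\\
\kappa^*&=\Omega\big(1+\log T/N\big)\quad\text{if }\log L\le\sqrt T &&\text{(Theorem 4)},\\
\kappa^*&=\Omega\big(1+d\log T/N\big)\quad\text{if }N\ge\log T &&\text{(Theorem 7)},\\
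\kappa^*\log(2\kappa^*)&=\Omega\big(d\log T/N\big) &&\text{(Theorem 7)}.
\end{aligned}
$$

Neither the order of the system nor its number of unstable modes appears. To our knowledge, these are the first lower bounds that relate the amplitude to the number of trajectories. The hard systems are easy to control once they are known, unlike those of Tsiamis et al. (2022).

Several ingredients come from earlier work. Impulses that dominate the past, and Gaussian priors for lower bounds, are used by Chen and Hazan (2021). Enlarging the range of validity of a controller in stages is the idea behind discount annealing and the iterative design of Lee et al. (1993). Designing feedback from a subspace of trajectories follows Coulson et al. (2019). The commutativity of triangular Toeplitz matrices, which He et al. (2024) use to simplify the estimation error, underlies our multi-input lower bounds.

Section 2 formulates the problem and Section 3 presents the method. Sections 4 and 5 prove the lower bounds. Section 6 gives examples and Section 7 concludes.

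*Notations:* We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. A sequence is identified with the power series $f=\sum_{t\ge0}f_tz^t$, so $z$ is the delay and unstable poles lie inside the unit disc. The truncation of $f$ to its first $n$ terms is $f_{<n}$, and $\|f\|_n^2=\sum_{t<n}|f_t|^2$. The block triangular Toeplitz matrix of multiplication by $F$ modulo $z^n$ is $\mathcal T_n(F)$, and $\|F\|_\infty=\sup_{|z|\le1}\|F(z)\|$. If $F$ is analytic and bounded by $b$ on $|z|\le\varrho\le1$, then $\|\mathcal T_n(F)\|\le b\varrho^{-n}$. Logarithms are natural unless indicated, and all constants are absolute.

## 2. Problem Statement

Consider the system

$$
x_{t+1}=Ax_t+Bu_t+Ke_t,\qquad y_t=Cx_t+Du_t+e_t,\qquad x_0=0, \tag{1}
$$

where $u_t\in\mathbb R^{n_u}$, $y_t\in\mathbb R^{n_y}$, and the $e_t\sim\mathcal N(0,I)$ are independent. The order is unknown. We have $y=Gu+He$, where

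$$
G=D+zC(I-zA)^{-1}B,\qquad H=I+zC(I-zA)^{-1}K .
$$

The coefficients of $G$ are the Markov parameters. We stack the signals as $w=(u,y)$.

We call the system **$L$-regular** if there is a real rational matrix

$$
W=\begin{bmatrix}S\\R\end{bmatrix},\qquad R=R_y\begin{bmatrix}-G&I\end{bmatrix},\qquad W(0)=\begin{bmatrix}I&0\\-D&I\end{bmatrix},
$$

such that $W$, $W^{-1}=[\,V\ \ X\,]$ and $R_yH$ are analytic and bounded by $L$ on the closed unit disc. Then $RV=0$, the input block of $X(0)$ is zero, and

$$
Rw=R_yHe,\qquad VS+XR=I. \tag{2}
$$

Every stabilizable and detectable system is $L$-regular for some $L$. Indeed, if $A+BF$ and $\bar A=A-\bar KC$ are stable, we may take the doubly coprime factorization of Nett et al. (1984),

$$
W=W(0)-z\begin{bmatrix}F\\C\end{bmatrix}(I-z\bar A)^{-1}\begin{bmatrix}B-\bar KD&\bar K\end{bmatrix}.
$$

Its inverse has state matrix $A+BF$, and $R_yH=I+zC(I-z\bar A)^{-1}(K-\bar K)$. Suppose that $B,C,D,K,\bar K,F$ have norm at most $b\ge1$, and that the $t$-th powers of $A+BF$ and $\bar A$ have norm at most $b(1-\gamma)^t$. Then $L=O(b^4/\gamma)$.

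The Markov parameters of an unstable system grow exponentially, so their error has to be weighted. Let $\mathcal T=\mathcal T_n(G)$, let $\mathcal G_n=\{(u,y):y=\mathcal Tu\}$, and let $P_n$ be the orthogonal projector onto $\mathcal G_n$. Hats denote the same objects for an estimate $\hat G$. We use the finite-horizon version of the gap metric (Georgiou and Smith, 1990),

$$
\theta_n(\hat G)=\|\hat P_n-P_n\|=\big\|(I+\mathcal T\mathcal T^\top)^{-1/2}(\hat{\mathcal T}-\mathcal T)(I+\hat{\mathcal T}^\top\hat{\mathcal T})^{-1/2}\big\| .
$$

It equals the largest distance from a unit vector of $\hat{\mathcal G}_n$ to $\mathcal G_n$. If $\|\mathcal T\|\le g$ and $\theta_n\sqrt{1+g^2}\le1/2$, then $\|\hat{\mathcal T}-\mathcal T\|\le2(1+g^2)\theta_n$. By (2), every sequence $w$ satisfies

$$
\|Rw\|_n/\|R\|_\infty\le\operatorname{dist}(w_{<n},\mathcal G_n)\le L\|Rw\|_n. \tag{3}
$$

A *procedure* runs at most $N$ trajectories, or rollouts, each from $x_0=0$ with fresh noise, and returns $\hat G$. Its inputs and stopping decisions may depend on all earlier observations and on a random seed. It *succeeds with exponent $\kappa$* if

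$$
\theta_T(\hat G)\le1/L\qquad\text{and}\qquad |u_t|,|y_t|\le L^\kappa\ \text{ throughout all rollouts.}
$$

Let $\kappa^*$ be the infimum of those $\kappa\ge1$ for which some procedure succeeds with probability at least $3/4$ on every $L$-regular system. We assume

$$
T\ge2,\qquad L\ge\max\{L_0,(Tn_un_y)^4\}, \tag{4}
$$

where $L_0$ is a large constant. A better conditioned system, or a higher accuracy, is covered by increasing $L$.

## 3. Identifying Markov Parameters

### 3.1 Weighted Least-Squares Feedback

We first turn an estimate of $m$ Markov parameters into a controller. Define the filter $\hat R$ by

$$
(\hat Rw)_t=(I-\hat P_m)(w_{t-m+1},\dots,w_t),
$$

with $w_s=0$ for $s<0$. It measures how far the latest window is from the model, and $\|\hat R\|_\infty\le\sqrt m$. Set $r=L^{-14/m}$, $\varepsilon=L^{-10}$ and $\|w\|_{(r)}^2=\sum_tr^{2t}|w_t|^2$. The controller applies the first input of the continuation of the past that minimizes

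$$
\|w\|_{(r)}^2+\varepsilon^{-1}\|\hat Rw\|_{(r)}^2 .
$$

To compute it we use the matrix Fejér–Riesz theorem (Kailath et al., 2000). It gives a real square polynomial matrix $\Omega$, invertible on $|z|\le r$, with

$$
\Omega^*\Omega=I+\varepsilon^{-1}\hat R^*\hat R\qquad\text{on }|z|=r .
$$

After multiplication by an orthogonal matrix, the first $n_u$ rows $\Omega_u$ satisfy $\Omega_u(0)=[\,\Omega_{uu}\ \ 0\,]$. The controller is $\hat Sw=0$, where $\hat S=\Omega_{uu}^{-1}\Omega_u$. Since $\hat S(0)=[\,I\ \ 0\,]$, it determines $u_t$ from earlier samples.

**Lemma 1.** *Let the system be $L$-regular with $L\ge\max(L_0,m)$, and let $\theta_m(\hat G)\le L^{-14}$. Then $\|\hat S(z)\|\le L^7$ and $\|(\hat S(z)V(z))^{-1}\|\le L^7$ for $|z|\le L^{-28/m}$.*

**Proof.** Let $\eta=L^{-14}=r^m$, and note that $1-r\ge1/(2m)$. In this proof, norms and inner products of sequences are the weighted ones.

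The windows of $V$ have norm at most $L$, and those ending at $t<m$ have their columns in $\mathcal G_m$. Hence $\sum_tr^t\|(\hat RV)_t\|\le3mL\eta$.

The last block row of $\mathcal T_m(R)$ vanishes on $\mathcal G_m$. It therefore maps a window $\omega$ to a vector of norm at most $L|(I-\hat P_m)\omega|+L\eta|\omega|$. Also, $\sum_{t\ge m}r^t\|R_t\|\le2mL\eta$. Thus $\|Rw\|\le L\|\hat Rw\|+3mL\eta\|w\|$. Together these bounds give, for every $w$,

$$
\|\hat RVSw\|\le\varepsilon\|w\|,\qquad \|XRw\|\le L^2\|\hat Rw\|+\varepsilon\|w\|. \tag{5}
$$

Let $\hat V$ consist of the first $n_u$ columns of $\Omega^{-1}$, and let $v=\hat V\xi$ for a complex unit vector $\xi$. Then $\Omega v=(\xi,0)$ is constant, so $\|v\|\le1$. The sequence $XRv=v-VSv$ has zero input at time $0$. Therefore

$$
0=\langle\Omega v,\Omega XRv\rangle=\langle v,XRv\rangle+\varepsilon^{-1}\langle\hat Rv,\hat Rv-\hat RVSv\rangle .
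$$

By (5), $b=\|\hat Rv\|$ satisfies $b^2\le\varepsilon b+\varepsilon(L^2b+\varepsilon)$. Hence $b\le2L^2\varepsilon$ and $\|XRv\|\le3L^4\varepsilon$. On $|z|=r$ we have $\Omega_u^*\xi=v+\varepsilon^{-1}\hat R^*\hat Rv$, so $\|\xi^*\Omega_u\|\le1+2\sqrt mL^2\le L^3$.

For $|z|\le r^2$, Cauchy–Schwarz gives $|f(z)|\le L\|f\|$. On this disc, therefore,

$$
\|\Omega_u(z)\|\le L^4,\qquad\|\hat V(z)\|\le L,\qquad\|(XR\hat V)(z)\|\le3L^5\varepsilon .
$$

In the identity $I=\Omega_u\hat V=(\Omega_uV)(S\hat V)+\Omega_uXR\hat V$, the last term has norm at most $3/L$. Hence $\|(\Omega_uV)^{-1}\|\le2L^2$. At $z=0$ the matrix $\Omega_uV$ equals $\Omega_{uu}$, so $\|\Omega_{uu}\|\le L^4$ and $\|\Omega_{uu}^{-1}\|\le2L^2$. Both claims follow. ∎

### 3.2 Doubling the Horizon

The method runs through the horizons $n=1,2,4,\dots$, the last one being cut to $T$. For each horizon it performs three steps.

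1. **Design.** If $n=1$, set $\hat S=[\,I\ \ 0\,]$. Otherwise compute $\hat S$ from the estimate for the previous horizon $m\ge n/2$.
2. **Probe.** For $k=1,\dots,n_u$, record a segment $w^{(k)}$ of $n$ samples under the feedback $\hat Sw^{(k)}=\alpha_k\iota_k$. Here $\iota_k$ is a unit impulse in channel $k$, and the controller starts from rest. If this is the $j$-th probe of the current rollout, set $\beta_j=L^{1+145(j-1)}$ and $\alpha_k=L^{80}\beta_j$.
3. **Estimate.** Let $Z$ have columns $w^{(k)}/\alpha_k$, with input and output blocks $Z_u$ and $Z_y$. Then $Z_u(0)=I$. Set $\hat G=Z_yZ_u^{-1}\bmod z^n$.

The system is restarted after every $\nu=\lceil n_u(1+\lceil\log_2T\rceil)/N\rceil$ probes.

**Theorem 2.** *For every $L$-regular system, the method uses at most $N$ rollouts and $3n_uT$ samples in total. With probability at least $1-e^{-L}$, it returns $\theta_T(\hat G)\le L^{-14}$ and keeps all signals below $L^{1+145\nu}$. Hence $\kappa^*=O(1+n_u\log T/N)$.*

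**Proof.** There are at most $3n_un_yT\le L$ scalar noise variables. With probability at least $1-e^{-L}$, their joint Euclidean norm is at most $L$. On this event we show by induction that every estimate satisfies $\theta_n\le L^{-14}$, and that the part of a rollout preceding its $j$-th probe has norm at most $\beta_j$.

We have

$$
\begin{bmatrix}\hat S\\R\end{bmatrix}^{-1}=[\,V_c\ \ X_c\,],\qquad V_c=V(\hat SV)^{-1},\qquad X_c=(I-V_c\hat S)X .
$$

Since $n\le2m$, Lemma 1 gives

$$
\|\mathcal T_n(\hat S)\|\le L^{63},\qquad\|\mathcal T_n(V_c)\|\le L^{64},\qquad\|\mathcal T_n(X_c)\|\le L^{73}.
$$

These bounds are immediate for $n=1$.

In (2), the earlier part of the rollout acts on a probe as an additional disturbance. Thus $\|Rw^{(k)}\|_n\le L^2+L\beta_j\le2L\beta_j$, and

$$
\|w^{(k)}\|_n\le L^{64}\alpha_k+2L^{74}\beta_j\le\beta_{j+1}-\beta_j .
$$

This proves the amplitude claim.

Every $w\in\hat{\mathcal G}_n$ has the form $Zq\bmod z^n$. Since $\hat SZ=I\bmod z^n$, we have $\|q\|_n\le L^{63}\|w\|_n$. The columns of $RZ$ have norm at most $2L^{-79}$ on the horizon, so $\|\mathcal T_n(RZ)\|\le2\sqrt{nn_u}\,L^{-79}\le L^{-78}$. By (3),

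$$
\theta_n(\hat G)\le L\cdot L^{-78}\cdot L^{63}=L^{-14}. \qquad∎
$$

**Remark 1.** The bounds of Lemma 1 do not depend on the controller under which the estimate was obtained. This is why every probe costs the same factor in amplitude. The proof uses only the norm of the noise, so it also covers adversarial noise.

## 4. Lower Bound for a Single Input

The hard system has unstable poles on geometrically increasing time scales. A delay hides each pole until its mode has grown by a factor $L^{\Omega(1)}$. The input that then suppresses this mode excites a slower pole, whose position is still unknown. Many such chains of poles are placed side by side, so randomization does not help the experimenter.

### 4.1 Transfer between Time Scales

For positive integers $\ell$ and $J$, define

$$
h_j=2^{16J+j},\qquad r_j=e^{-1/h_j},\qquad m_j=1024\,\ell h_j .
$$

Let $\chi_j(t)=\mathbb P(m_j/2+U_1+\dots+U_{2\ell}\ge t)$ for $t\in\mathbb Z$, where the $U_k$ are independent and uniform on $\{0,\dots,h_j-1\}$. Then $\chi_j(t)=1$ for $t\le m_j/2$, and $\chi_j(t)=0$ for $t\ge m_j$. Its forward differences satisfy $|\Delta^k\chi_j|\le(2/h_j)^k$ for $k\le2\ell$. For a scalar sequence $v$, set

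$$
v^{[j]}(z)=\sum_{t\ge0}\chi_j(t)v_tz^t,\qquad\Psi_j(p)=|v^{[j]}(p)|^{1/\ell}\,|p|^{-32h_j}.
$$

A *jump* from $p$ to scale $j+1$ is the random point $p'=r_{j+1}e^{\mathrm i(\arg p+\vartheta)}$. Here $\vartheta$ has the Poisson density

$$
\frac{1}{2\pi}\,\frac{1-\mu^2}{|1-\mu e^{\mathrm i\vartheta}|^2},\qquad\mu=e^{-1/(4h_j)} .
$$

**Lemma 3.** *If $5h_j\le e^\ell$ and $0<|p|\le r_j$, then every complex sequence $v$ satisfies*

$$
\Psi_{j+1}(p)+\mathbb E\,\Psi_{j+1}(p')\ge e^{32}\,\Psi_j(p).
$$

**Proof.** By rotation we may take $p>0$. Write $h=h_j$, $m=m_j$, $f=v^{[j+1]}$ and $a=(\mathbb E|f(p')|^{1/\ell})^\ell$. Let $r'=\mu r_{j+1}=e^{-3/(4h)}$.

Since $1-\mu\ge1/(5h)$, shifting the Poisson density by $\varphi$ multiplies it by at most $(1+5h|1-e^{\mathrm i\varphi}|)^2$. As $|f|^{1/\ell}$ is subharmonic,

$$
|f(r'e^{\mathrm i\varphi})|\le a\,(1+5h|1-e^{\mathrm i\varphi}|)^{2\ell}. \tag{6}
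$$

Define $\gamma$ by $p=r'e^{-\gamma}$. Then $\gamma\ge1/(4h)$ and $p\ge e^{-4\gamma}$. Let $\psi(t)=(1-\chi_j(t))e^{-\gamma t}$ and $\hat\psi(\varphi)=\sum_t\psi(t)e^{-\mathrm it\varphi}$. Since $\chi_j\chi_{j+1}=\chi_j$,

$$
f(p)-v^{[j]}(p)=\frac1{2\pi}\int_{-\pi}^{\pi}f(r'e^{\mathrm i\varphi})\hat\psi(\varphi)\,d\varphi. \tag{7}
$$

For $k\le2\ell$, the sequence $\Delta^k\psi$ vanishes for $t<m/4$. The Leibniz rule gives $|\Delta^k\psi(t)|\le(2/h+\gamma)^ke^{-\gamma t}\le(9\gamma)^ke^{-\gamma t}$. Hence

$$
|1-e^{\mathrm i\varphi}|^k\,|\hat\psi(\varphi)|\le5h(9\gamma)^ke^{-\gamma m/4}.
$$

We expand (6) by the binomial theorem and use $5h\le e^{4\gamma h\ell}$. The modulus of (7) is then at most

$$
5h(1+45\gamma h)^{2\ell}e^{-\gamma m/4}\,a\le e^{(4+90-256)\gamma h\ell}\,a\le p^{32h\ell}\,a .
$$

Taking $\ell$-th roots gives $|v^{[j]}(p)|^{1/\ell}\le|f(p)|^{1/\ell}+p^{32h}a^{1/\ell}$. Equivalently,

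$$
\Psi_j(p)\le p^{32h}\,\Psi_{j+1}(p)+e^{-32}\,\mathbb E\,\Psi_{j+1}(p').
$$

Since $p^{32h}\le e^{-32}$, the lemma follows. ∎

### 4.2 The Lower Bound

**Theorem 4.** *If $\log L\le\sqrt T$, then $\kappa^*=\Omega(1+\log T/N)$ for all $n_u,n_y\ge1$.*

**Proof.** Inputs without effect and outputs that are pure noise can always be appended, so let $n_u=n_y=1$. Fix $\kappa\ge1$ with $N\kappa\le c_2\log T$. Set

$$
\ell=\lfloor c_1\log L\rfloor,\quad\Lambda=e^{32}L^{(\kappa+1)/\ell},\quad J_0=\lceil\log\Lambda\rceil,\quad J=(N+1)J_0,\quad M=8^J .
$$

The constant $c_1\le1$ is chosen in Step 1. We have $64\le J=O(N\kappa/c_1)$. Taking $c_2$ small forces $T$ to be large and, by (4) and $\ell\le\sqrt T$, gives $5h_J\le e^\ell$ and $m_J<T$.

*Step 1: the random system.* Split the scales $1,\dots,J$ into $N+1$ consecutive groups of size $J_0$. For each group, draw $M$ independent Markov chains. At the first scale $j$ of its group, a chain is uniform on $|p|=r_j$. At each later scale of the group it stays where it is or makes a jump, each with probability $1/2$.

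Let $\mathcal P$ be the set of visited points and their conjugates, so $|\mathcal P|\le2JM\le16^J$. Write $m(p)=m_j$ when $|p|=r_j$. With an independent random sign $s$, define

$$
G=H=1+sz^{T-1}+\sum_{p\in\mathcal P}\frac{z^{m(p)}}{1-z/p}.
$$

This system has the form (1), and $y=Gv$ with $v=u+e$.

Regard the conjugate of a chain as another chain. The angle between states of different chains is uniformly distributed. Hence, with probability at least $1-2^{-4J}$, all these angles are at least $2^{-12J}$. Call the system *separated* in this case.

Let $b_p=(z-p)/(1-\bar pz)$, $\Pi=\prod_{p\in\mathcal P}b_p$ and $\Pi_p=\Pi/b_p$. For points $p,q$ of different chains of a separated system,

$$
1-|b_q(p)|^2=\frac{(1-|p|^2)(1-|q|^2)}{|1-\bar qp|^2}\le4\cdot2^{-8J}.
$$

Distinct points of one chain lie on different circles, so $|b_q(p)|\ge\big||p|-|q|\big|/(1-|pq|)\ge1/4$. Consequently $|\Pi_p(p)|\ge4^{-J}/2\ge e^{-\ell}$. Also $|\Pi(0)|\ge1/2$.

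The function $Q=\Pi G$ is analytic on the closed disc, and

$$
\|Q\|_\infty\le2+|\mathcal P|h_J\le e^{3\ell},\qquad|Q(p)|=\frac{|p|^{m(p)+1}}{1-|p|^2}\,|\Pi_p(p)|\ge e^{-1025\ell}\quad(p\in\mathcal P).
$$

As in the theory of interpolating sequences (Garnett, 1981), put

$$
S_2=\sum_{p\in\mathcal P}\frac{\Pi_p}{Q(p)\Pi_p(p)},\qquad S_1=\frac{1-QS_2}{\Pi},\qquad W_1=\begin{bmatrix}S_1&S_2\\-Q&\Pi\end{bmatrix}.
$$

The matrix $W_1$ is real rational and analytic on the closed disc. It has determinant one and norm $e^{O(\ell)}$. Choose $c_1$ so that $\|W_1\|_\infty$ and $e^{1025\ell}$ are at most $L^{1/10}$. Then $W=\left[\begin{smallmatrix}1&0\\-1&1\end{smallmatrix}\right]W_1(0)^{-1}W_1$ has second row $[-Q\ \ \Pi]/\Pi(0)$, and it shows that a separated system is $L$-regular.

*Step 2: bounded signals give a bounded $\Psi_j$.* Consider a separated system and a rollout with $|v_t|,|y_t|\le2L^\kappa$ for all $t<m_j$. For $t\le m_j$, the function $\Pi y_{<t}-Qv_{<t}$ vanishes to order $t$ at the origin. The Schwarz lemma at $p\in\mathcal P$ gives

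$$
|v_{<t}(p)|\le\frac{2TL^\kappa(1+\|Q\|_\infty)}{|Q(p)|}\,|p|^t\le L^{\kappa+1}|p|^t .
$$

The polynomial $v^{[j]}$ is an average of truncations $v_{<t}$ with $m_j/2<t\le m_j$. Hence $\Psi_j(p)\le\Lambda$ for all $p\in\mathcal P$. Moreover, the bound on $v$ alone gives $\Psi_j\le\Lambda$ on the whole circle $|z|=r_j$.

*Step 3: the first rollout to enter a group does not cross it.* Fix a group with first scale $j_0$, and select the first rollout of length at least $m_{j_0}$. For $j$ in the group, let $E_j$ be the event that:

- the selected rollout exists and has length at least $m_j$;
- $|v_0|\ge e^{-\ell}$, and $|v_t|\le2L^\kappa$ for $t<m_j$;
- if $j>j_0$, then $\Psi_j\le\Lambda$ at the $M$ chain states of scale $j-1$.

Let $\mathcal F_{j-1}$ be generated by the seed, all the noise, and the chain states of scales below $j$. The sign $s$ and the poles created at scales $j$ or later affect $y_t$ only for $t\ge m_j$. Thus $E_j$ is $\mathcal F_{j-1}$-measurable, and so is $v^{[j]}$ on $E_j$.

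Let $\bar\Psi_j$ be the average of $\Psi_j$ over the $M$ states of scale $j$, and set $\bar\Psi_{j_0-1}=1$. On $E_j$, given $\mathcal F_{j-1}$, this is an average of independent variables in $[0,\Lambda]$. Its conditional mean is at least $e^{31}\bar\Psi_{j-1}$. For $j>j_0$ this follows from Lemma 3, and for $j=j_0$ from subharmonicity and $|v_0|^{1/\ell}\ge e^{-1}$.

The conditional variance is at most $\Lambda/M$ times the mean. When $\bar\Psi_{j-1}\ge1$, Chebyshev's inequality therefore gives $\bar\Psi_j\ge e^{30}\bar\Psi_{j-1}$ except with probability $\Lambda/M$. Since $e^{30J_0}>\Lambda$, this growth cannot occur at every scale of the group. The probability that some group has all its events $E_j$ is thus at most $J\Lambda/M\le J(e/8)^J$.

Except with probability $1/100$, every rollout has $|v_0|\ge e^{-\ell}$ and $|e_t|\le L$ for $t<T$. Suppose also that the system is separated, that all signals stay below $L^\kappa$, and that some rollout has length at least $T$. Then each of the $N+1$ groups selects a rollout, so two groups select the same one. This rollout crosses the earlier of the two groups, and by Step 2 all events $E_j$ of that group occur. So this situation has probability at most $1/50$.

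*Step 4: a long rollout is needed.* If all rollouts are shorter than $T$, the data do not depend on $s$. Apply (3) to the trajectory $(\Pi,Q)$ for one sign and the filter $R$ for the other. The two systems are at gap at least $2\Pi(0)^2L^{-1/5}>2/L$ on horizon $T$. An estimate is therefore accurate for at most one sign.

Altogether, the probability that the system is separated and the procedure succeeds is at most $1/2+1/50$. This is less than $\frac34(1-2^{-4J})$, so the success probability is below $3/4$ on some $L$-regular system. ∎

**Remark 2.** In this family the noise enters with the input, and $K$ need not be the steady-state Kalman gain. The family in the next section has a stable predictor $A-KC$.

## 5. Lower Bounds for Multiple Inputs

As before we may take $n_u=n_y=d$. Let $\lambda=L^{1/8}$ and consider

$$
y=\Theta y+u+e,\qquad\Theta=\sum_{j=1}^{dT}\Theta_jz^j, \tag{8}
$$

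where the entries of the $\Theta_j$ are independent $\mathcal N(0,\lambda^2)$. Here $R_yH=I$ and

$$
W=\begin{bmatrix}I&\Theta\\-I&I-\Theta\end{bmatrix},\qquad W^{-1}=\begin{bmatrix}I-\Theta&-\Theta\\I&I\end{bmatrix}.
$$

We also write $\Theta$ for the matrix $[\Theta_1\ \cdots\ \Theta_{dT}]$. Call it *typical* if $\|\Theta\|_F\le20\lambda d\sqrt{dT}$, which has probability at least $399/400$. By (4), a typical $\Theta$ has $\|\Theta\|_\infty\le20L^{3/8}$ and gives an $L$-regular system.

### 5.1 The Prediction Error

For an $\mathbb R^d$-valued sequence $f$, define $\rho_0(f)=1$ and

$$
\rho_t(f)=\min\big\{\|a\cdot(1,f)\|_t:\ a\text{ is a scalar series with }a(0)=1\big\},\qquad t\ge1 .
$$

This quantity is nondecreasing in $t$.

**Lemma 5.** *There is a number $\omega_d\le17$ such that $\omega_d^{-n}\prod_{t=1}^n\rho_t(f)^{-(d+1)}$ is a probability density in $(f_0,\dots,f_{n-1})$.*

**Proof.** The number $\rho_t^2-1$ is the optimal cost of the ridge regression of $f_0,\dots,f_{t-1}$ on their own past, with scalar coefficients. The recursive least-squares identities give

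$$
\rho_{t+1}^2=\rho_t^2+(f_t-\hat f_t)^\top\Sigma_t^{-1}(f_t-\hat f_t).
$$

Here $\hat f_t$ and $\Sigma_t$ depend only on $f_{<t}$, and $\det\Sigma_t$ is the ratio of the determinants of the regularized Gram matrices after $t+1$ and after $t$ samples.

Let $M_t$ be the Gram matrix of $z^j(1,f)$, $0\le j<t$, in the norm $\|\cdot\|_t$. By the Toeplitz structure, for $t\ge1$ the above ratio is $\det M_t/\det M_{t-1}$. The matrix $M_{t-1}$ is the lower right block of $M_t$, and its Schur complement is $\rho_t^2$. Hence $\det\Sigma_t=\rho_t^2$, which also holds for $t=0$. A change of variables now gives

$$
\int\rho_{t+1}^{-(d+1)}\,df_t=\int_{\mathbb R^d}(1+|\xi|^2)^{-(d+1)/2}\,d\xi=:\omega_d .
$$

This is half the area of the unit sphere in $\mathbb R^{d+1}$, which is at most $17$. Integrating out $f_{n-1},\dots,f_0$ in turn proves the lemma. ∎

Under the prior (8), the output $y_t$ of a rollout is Gaussian given the seed and all earlier observations. Its covariance has the form $\sigma_t^2I$.

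**Lemma 6.** *Fix a rollout. Condition on the seed and on the earlier rollouts $y^{(i)}$, whose lengths satisfy $n_i\le dT$.*

*(a) Let $U$ be a real $d\times d$ polynomial matrix that is unitary on the unit circle and satisfies $Uy^{(i)}=0\bmod z^{n_i}$ for all $i$. Then $\sigma_t\ge\rho_t(\lambda Uy)$ for $t\le dT$.*

*(b) Let $\pi$ be a probability density on $\mathbb R^{dn}$. The probability that the rollout has length at least $n$ and $\pi(y_{<n})\prod_{t<n}\sigma_t^d\ge1/\delta$ is at most $\delta$.*

**Proof.** Let $\phi=(y_{t-1},\dots,y_{t-dT})$ be the current regressor, and let $\phi_l$ be the regressors of all earlier samples. Gaussian linear regression gives

$$
\sigma_t^2=1+\phi^\top\Big(\lambda^{-2}I+\sum_l\phi_l\phi_l^\top\Big)^{-1}\phi=1+\min_b\Big\{|b|^2+\lambda^2\Big|\phi-\sum_lb_l\phi_l\Big|^2\Big\}.
$$

Identify $\phi$ with $[z^{-t}y]_-$, where $[\cdot]_-$ keeps the negative powers of $z$. The map $\phi\mapsto[U\phi]_-$ is a contraction, and it annihilates the regressors of the earlier rollouts. Scalar filters commute with $U$, so the map sends $\phi-\sum_lb_l\phi_l$ to $[z^{-t}aUy]_-$. Here $a(0)=1$, and the other coefficients of $a$ are the numbers $-b_l$ of the current rollout. This proves (a).

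On the event in (b), the true density of $y_{<n}$ is at most $\prod_{t<n}\sigma_t^{-d}\le\delta\pi(y_{<n})$. Integration proves (b). ∎

### 5.2 The Lower Bounds

**Theorem 7.** *With $d=\min(n_u,n_y)$,*

$$
\kappa^*=\Omega\big(d\min\{1,\log T/N\}\big)\qquad\text{and}\qquad\kappa^*\log(2\kappa^*)=\Omega\big(d\log T/N\big).
$$

**Proof.** Fix $\kappa\ge1$ and set $k=\lceil12\kappa\rceil$. Call a rollout *bounded* if $|y_t|\le L^\kappa$ throughout. Since $dT\le\lambda^2$, we have $1+\lambda dTL^\kappa\le\lambda^k$. In particular, a bounded rollout has $\rho_t(\lambda Uy)\le\lambda^k$ for $t\le dT$.

*Step 1: at least $d(T-1)$ samples are needed.* Suppose the procedure stops with fewer samples. Then some unit vector $\xi$, supported on the first $T-1$ lags, is orthogonal to all regressors. The posterior is invariant under $\Theta\mapsto\Theta'=\Theta(I-2\xi\xi^\top)$, and under it $\Theta\xi\sim\mathcal N(0,\lambda^2I)$.

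Suppose that $\Theta$ is typical and that one estimate is accurate for both $\Theta$ and $\Theta'$. Apply (3) for $\Theta'$ to $w=((I-\Theta)\iota_j,\iota_j)$, $j=1,\dots,d$. This gives

$$
2|\Theta\xi|=\|\Theta-\Theta'\|_F\le\sqrt d\,(21L^{3/8})^2\cdot2/L\le1,
$$

an event of probability at most $1/\lambda$. So the probability that $\Theta$ is typical and the procedure succeeds with fewer than $d(T-1)$ samples is at most $1/2+1/\lambda$.

It therefore suffices to show that, when $k$ is too small, $N$ bounded rollouts supply $d(T-1)$ samples with probability at most $1/\lambda$.

*Step 2: the case $k\le d/8$.* Suppose that $8kN<d\log T$. Let $s_i$ be $d$ plus the number of samples in the first $i$ rollouts. Consider rollout $i+1$, assume $s_i<dT$, and put $n=\lceil8ks_i/d\rceil\le dT$.

We build the matrix $U$ of Lemma 6 one sample at a time, as in the order-basis algorithm of Beckermann and Labahn (1994). Start from $U=I$. If the next coefficient to be annihilated is nonzero and has unit direction $\xi$, multiply $U$ from the left by $I-\xi\xi^\top+z\xi\xi^\top$. The Toeplitz matrix of each factor is a partial isometry with a one-dimensional kernel. Hence $\mathcal T_n(U)$ is a contraction with at most $s_i-d$ singular values below one.

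Raise the singular values below $\lambda^{-k}$ to $\lambda^{-k}$, and call the resulting matrix $\mathcal U$. Then $|\det\mathcal U|\ge\lambda^{-k(s_i-d)}$. For a bounded rollout, $f=\lambda\mathcal Uy_{<n}$ differs from $(\lambda Uy)_{<n}$ by a sequence whose terms have norms summing to at most one. A minimizer in the definition of $\rho_t$ has $\|a\|_t\le\rho_t$, so $\rho_t(f)\le2\rho_t(\lambda Uy)$.

Let $\pi$ be the density of $y_{<n}$ when $f$ has the density of Lemma 5. By Lemma 6(a), a bounded rollout of length at least $n$ satisfies

$$
\pi(y_{<n})\prod_{t<n}\sigma_t^d\ge\frac{\lambda^{dn}\,\lambda^{-k(s_i-d)}}{17^n\,2^{(d+1)n}\,\lambda^{k(d+n)}}\ge68^{-dn}\lambda^{3dn/4}\ge\lambda^4 .
$$

By Lemma 6(b), except with probability $\lambda^{-4}$, a bounded rollout is shorter than $n$. In that case $s_{i+1}\le(1+8k/d)s_i$.

Since $N\le\lambda^2$, induction gives $s_N\le de^{8kN/d}<dT$ for bounded rollouts, except with probability $\lambda^{-2}$. By Step 1, success requires

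$$
k>d/8\qquad\text{or}\qquad8kN\ge d\log T. \tag{9}
$$

This proves the first bound.

*Step 3: growth within one rollout.* Set $\epsilon=1/40$ and $\Gamma=\lambda^{d/8}$. Suppose that the earlier rollouts have length at most $\tau$, where $\tau\ge1$. Put $n=12k\tau$ and $n'=40kn$, and assume $n'\le T^{1/80}$, so that $n'\le\lambda^\epsilon$. Write $\rho_t=\rho_t(\lambda y)$. We claim that

$$
\mathbb P\big(\text{the rollout is bounded, has length at least }n',\text{ and }\rho_{n'}\le\Gamma\rho_\tau\big)\le\lambda^{-4}. \tag{10}
$$

Take $y$ in this event and let $g=(1,\lambda y_{<n'})$. We find a scalar polynomial $q$ such that $y/q$ has small prediction errors, and then construct a density that guesses $q$.

Let $\zeta=(ag)_{<\tau}$ be the optimal residual for $\rho_\tau$, and let $c=\rho_\tau^{-1}\sum_{t<\tau}\zeta_{\tau-1-t}^\top z^t$. The normal equations give $cg=\rho_\tau z^{\tau-1}q$, where $q$ is a polynomial of degree below $n'$ with $q(0)=1$. Also $\|c\|_\infty\le\sqrt\tau$. Hence, for $t\le n$, the minimizer $a$ for $\rho_{t+\tau}$ satisfies

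$$
\|aq\|_t\le\sqrt\tau\,\rho_{t+\tau}/\rho_\tau,\qquad\|a\lambda y\|_t\le\rho_{t+\tau}. \tag{11}
$$

Let $r=\lambda^{-\epsilon/n}$, so that $r^{n'}=\lambda^{-k}$. Let $a$ now be the minimizer for $\rho_{n'}$, of degree below $n'$. On $|z|=r$, the first $n'$ terms of $ag$ contribute at most $\sqrt{n'}\rho_{n'}$. The remaining terms contribute at most $r^{n'}\sqrt{n'}\rho_{n'}\lambda^k$. Thus

$$
|a(z)q(z)|\le2n'r^{-\tau}\Gamma\le2\lambda^{2\epsilon}\Gamma=:\Gamma'\qquad(|z|=r).
$$

Since $a(0)=1$, Jensen's formula shows that the geometric mean of $|q|$ on this circle is at most $\Gamma'$.

Reflecting the zeros of $q(rz)$ that lie inside the unit disc gives a real factorization $q(rz)=q_1e^\psi$. Here $e^\psi$ is a product of fewer than $n'$ factors $1-\alpha z$ with $|\alpha|\le1$, so $|\psi_t|\le n'$. The function $q_1$ is analytic on the closed disc, has $q_1(0)=1$, and has constant modulus at most $\Gamma'$ on the unit circle. Its coefficients are therefore bounded by $\Gamma'$.

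Draw $\bar q$ at random by setting $\bar q(rz)=\bar q_1e^{\bar\psi}$, with $\bar q_1(0)=1$ and $\bar\psi(0)=0$. The coefficients $1,\dots,n-1$ of $\bar q_1$ and $\bar\psi$ are independent and uniform on $[-2\Gamma',2\Gamma']$ and $[-2n',2n']$, respectively. Independently, draw $\bar\rho$ uniformly from the powers of two in $[1,\lambda^k]$, and draw $f$ from the density of Lemma 5. Let $\pi$ be the density of $(\bar\rho\bar qf/\lambda)_{<n}$. Its definition does not involve $y$.

Call $(\bar q,\bar\rho)$ *good* if $\rho_\tau/2<\bar\rho\le\rho_\tau$ and the coefficients $1,\dots,n-1$ of $\bar q_1/q_1$ and $\bar\psi-\psi$ lie in $[-1/n,1/n]$. All such coefficient choices lie in the sampling cubes, and multiplication by $q_1$ preserves volume. A good pair therefore has probability at least

$$
\frac{(4n^2n'\Gamma')^{-n}}{1+k\log_2\lambda}\ge34^n(\lambda^{6\epsilon}\Gamma)^{-n}.
$$

For a good pair, the first $n$ coefficients of $\bar q/q$ have absolute sum at most $2er^{-n}\le6\lambda^\epsilon$. Using the filter $a\bar q$ and (11), we obtain

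$$
\rho_t\big(\lambda y/(\bar\rho\bar q)\big)\le\lambda^{2\epsilon}\rho_{t+\tau}/\bar\rho,\qquad t\le n .
$$

Lemma 6(a) with $U=z^\tau I$ gives $\sigma_t\ge\rho_{t-\tau}$ for $t\ge\tau$, and $\sigma_t\ge1$ always. Hence $\prod_{t<n}\sigma_t\ge\lambda^{-3k\tau}\prod_{t=1}^n\rho_{t+\tau}$. Also $\bar\rho/\rho_{t+\tau}\ge1/(2\Gamma)$. Keeping only the good pairs in the mixture $\pi$ gives

$$
\pi(y_{<n})\prod_{t<n}\sigma_t^d\ge(\lambda^{6\epsilon}\Gamma^2)^{-n}\,\lambda^{dn-2\epsilon(d+1)n-3kd\tau}\ge\lambda^{dn/4}\ge\lambda^4 .
$$

Lemma 6(b) now proves (10).

*Step 4: the case $k>d/8$.* Let $b=480k^2$ and $k_0=\lceil8k/d\rceil\le16k/d$. Suppose that $b^{k_0N}\le T^{1/80}$. We show by induction that, for bounded rollouts, rollout $i$ is shorter than $b^{k_0i}$.

Apply (10) to rollout $i$ with $\tau=b^j$, for $k_0(i-1)\le j<k_0i$. Outside the exceptional events, reaching length $b^{k_0i}$ would give $\rho_{b^{k_0i}}>\Gamma^{k_0}\ge\lambda^k$, which is impossible.

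There are at most $\log T$ exceptional events in total, each of probability at most $\lambda^{-4}$. Outside them, the number of samples is at most $2T^{1/80}<T-1$. By Step 1, success requires

$$
Nk\log(480k^2)\ge d\log T/1280 .
$$

Together with (9), this proves the second bound. ∎

**Corollary 8.** *We have $\kappa^*=\Theta(1+n_u\log T/N)$ in each of the following cases:*

*(i) $n_u=1$ and $\log L\le\sqrt T$;*

*(ii) $n_y\ge n_u$ and $N\ge\log T$.*

*Moreover, if $n_y\ge n_u$, then $\kappa^*=O(1)$ if and only if $N=\Omega(n_u\log T)$.*

**Proof.** Combine Theorems 2, 4 and 7. ∎

## 6. Examples

**Open-loop experiments.** The system $y_t=(L/4)y_{t-1}+u_t+e_t$ is $L$-regular. If the inputs of a rollout are independent of its noise, then $y_{T-1}$ has conditional standard deviation at least $(L/4)^{T-1}$. Open-loop rollouts of length $T$ therefore have an exponent of order $T$, however many are collected. Theorem 2 achieves order $\log T$ with one rollout, and a constant with $\log T$ rollouts.

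**Learning a stabilizing controller.** Let $1/2\le\varrho<1$, and suppose that the rescaled system $G(z/\varrho)$, $H(z/\varrho)$ is $L$-regular. Let $T=\lceil28\log L/\log(1/\varrho)\rceil$, and assume $L\ge\max(L_0,Tn_un_y)$.

Theorem 2, run on the original system with $L^4$ in place of $L$, gives $\theta_T\le L^{-56}$. Rescaling multiplies the gap by at most $\varrho^{1-T}\le L^{28}$, so Lemma 1 applies to the rescaled estimate. Since $L^{-28/T}\ge\varrho$, the controller $\hat S(\varrho z)$ stabilizes the original system.

Under the state-space bounds of Section 2, we may take $\varrho=1-\gamma/2$ and $L$ polynomial in $b$, $1/\gamma$, $n_u$ and $n_y$. One trajectory then yields a stabilizing controller with amplitude $\exp O(n_u\log^2L)$, whatever the order. This is consistent with the exponential lower bound of Chen and Hazan (2021), whose systems have as many inputs as states.

**Parallel copies.** Suppose that in each of $N$ rounds any number of copies of the system may be run side by side for a common length. The $n_u$ probes of each horizon can then be made simultaneously, which gives exponent $O(1+\log T/N)$. The proof of Theorem 4 applies unchanged to the first copy of each round, because no copy reveals a pole of scale $j$ before time $m_j$. For $\log L\le\sqrt T$, the optimal exponent is thus $\Theta(1+\log T/N)$ in all dimensions. Additional copies remove the factor $n_u$, but only successive restarts remove the factor $\log T$.

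## 7. Conclusion

We have quantified the value of multiple trajectories in the identification of unstable systems. Learning $T$ Markov parameters takes $O(n_u\log T)$ probes, each of which multiplies the amplitude by a polynomial factor unless the system is restarted. No adaptive or randomized experiment improves the order of the resulting exponent in the cases of Corollary 8.

Two gaps remain. When the number of inputs is large and $N$ is much smaller than $\log T$, our bounds on the exponent differ by a logarithmic factor. When $n_y$ is much smaller than $n_u$, the lower bounds involve $n_y$ while the upper bound involves $n_u$. The constants have not been optimized, and a practical version of the method would need much smaller ones.
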